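# Qualitative Safety Levels in Unknown Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Bayesian agent plays an unknown repeated game against Nature and observes only the consequences of his own actions. Classical results let him secure the safety level of mixed actions, provided that he evaluates consequences by expected utility. We show that utilities are unnecessary. Suppose that consequences are merely ordered, and let $v_\theta$ be the best consequence that an informed agent could guarantee with probability $1-\theta$. We construct a polynomial-time strategy that only compares consequences and, with high probability, falls below $v_\theta$ in at most a fraction $\theta+\delta$ of the stages. With $n$ actions it needs $\tilde O(n^2/\delta^3)$ stages, however many states and consequences there are. The exponent of $\delta$ is optimal among bounds polynomial in $n$, whereas the numerical problem has exponent two. On scales of polynomial size the worst-case number of stages is $\tilde\Theta(n/\delta^3)$. We then characterize the preferences over lotteries on a finite set whose safety level can be attained. They are exactly the convex ones, and a single polynomial bound covers all of them. Finally, we extend the polynomial-time result to stochastic games with an unobserved opponent.

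## 1. Introduction

An agent who acts repeatedly in an environment that he cannot model needs a standard of success. The classical standard is the safety level, namely what he could guarantee if he knew the game. Baños (1968) and Megiddo (1980) proved that he can attain it in the long run while observing only his own payoffs. With $n$ actions, accuracy $\delta$ takes about $n/\delta^2$ stages (Auer, Cesa-Bianchi, Freund, & Schapire, 2002). These results average numerical utilities.

Monderer and Tennenholtz (1997) proposed a qualitative alternative. In it, consequences need only be ordered, and success means reaching a desired level in most stages. They showed that the safety level of *pure* actions is attainable in this sense, and contrasted it with the probabilistic safety level of the numerical theory. Thus one theory has the benefit of mixed actions, and the other does without numbers. In this paper we show that the agent can have both, and determine what this costs.

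Consider an inspector who visits one of several sites each day. Every day ends with an incident report. His supervisor can say which of two reports is worse, but cannot put a price on either. If there are two sites and a smuggler may use either one, no pure action guarantees anything, while a coin toss guarantees a good report with probability one half. The inspector may therefore ask for the best report that can be guaranteed half of the time. This is the maxmin of the median, and it depends only on the order. More generally, he may fix a tolerated frequency of failure $\theta$ and maximize the corresponding quantile (Manski, 1988; Rostek, 2010).

If the inspector were told this level, he could score each day as a success or a failure and use the numerical theory. The difficulty is that he is not told. Trying the levels one by one takes time proportional to their number, and a bare order offers no way to round them. Binary search does not help either, since thresholds on an infinite order cannot be learned with a bounded number of mistakes (Littlestone, 1988). Nevertheless, he can reach the level in polynomial time without ever identifying it.

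In Section 2 we define the model. Section 3 contains the main result, an efficient strategy for an arbitrary ordered scale, and a faster strategy for finite scales. In Section 4 we prove a lower bound. It shows that the unknown level costs an additional factor of $1/\delta$, up to logarithms. In Section 5 we replace quantiles by an arbitrary preference over lotteries and characterize when its safety level is attainable. Section 6 treats stochastic games. In Section 7 we discuss related work and the gaps that remain.

## 2. Preliminaries

A *decision problem* is a tuple $\langle A,S,C,u\rangle$. Here $A$ is a set of $n\ge2$ actions, $S$ is a finite set of states, $C$ is a set of consequences, and $u(a,s)$ is a lottery on $C$ with finite support. The problem is *deterministic* if every $u(a,s)$ is a point mass. For a mixed action $x\in\Delta(A)$ let $u(x,s)=\sum_a x(a)u(a,s)$. For a function $\ell:C\to[0,1]$ and a lottery $P$, we write $\ell\cdot P$ for the expectation of $\ell$.

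The agent knows only $A$ and $C$. At stage $t$ he chooses $a_t$, and Nature simultaneously chooses $s_t$. A consequence $c_t$ is drawn from $u(a_t,s_t)$, and the agent observes only $c_t$. Nature's choice may depend on $u$ and on everything that happened before stage $t$, including the agent's past randomizations.

Except in Section 5, $C$ is totally ordered. A total preorder is handled by identifying equivalent consequences. Fix $\theta\in[0,1)$. For a level $v\in C$, let $\ell^v(c)=1$ if $c<v$ and $\ell^v(c)=0$ otherwise. We call $v$ *safe* if some $x\in\Delta(A)$ satisfies
$$\ell^v\cdot u(x,s)\le\theta\quad\text{for all }s\in S.$$
Only finitely many consequences can occur, so there is a largest safe level $v_\theta$. For a deterministic problem and $\theta=0$ it is the pure safety level $\max_a\min_s u(a,s)$.

Let $0<\delta\le1/2$. Following the long-run criterion of Monderer and Tennenholtz, we call a strategy *$(\delta,K)$-optimal* if, for all $S$ and $u$ and every strategy of Nature,
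$$\mathrm{Prob}\Big(\#\{t\le T:c_t<v_\theta\}\le(\theta+\delta)T\ \text{ for every }T\ge K\Big)\ge1-\delta. \tag{1}$$

A *requirement* consists of a loss $\ell:C\to[0,1]$ and a budget $\theta\in[0,1]$. The following observation lets us work with a fixed horizon.

**Lemma 2.1:** *Let $R^*$ be a set of requirements. Suppose that a $K$-stage strategy ensures, against every strategy of Nature and with probability at least $1-\delta^2/24$, that*
$$\sum_{t\le T}(\ell(c_t)-\theta)\le\delta K/4\quad\text{for all }T\le K\text{ and }(\ell,\theta)\in R^*.$$
*If it is restarted every $K$ stages, then with probability at least $1-\delta$ these sums are at most $\delta T$ for all $T\ge K$.*

**Proof:** Call a block of $K$ stages bad if the guarantee fails in it. Any $m$ given blocks are all bad with probability at most $(\delta^2/24)^m$. If more than $\delta j/4$ of the first $j$ blocks are bad for some $j$, then for some $m\ge1$ there are $m$ bad blocks among the first $\lfloor4m/\delta\rfloor$. This has probability at most
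$$\sum_{m\ge1}(4e/\delta)^m(\delta^2/24)^m\le\delta.$$
Otherwise, let $T\ge K$ and $j=\lceil T/K\rceil\le2T/K$. Each sum is then at most $j\delta K/4+(\delta j/4)K\le\delta T$. □

## 3. Ordered Scales

We first describe the idea behind the main result. The agent keeps a pool of weighted advisors and ranks them by the highest level at which they have not yet failed a statistical test. Always following the leader would be too slow, because Nature could discredit one leader after another. Instead, the agent follows the top *unit of weight*, and slightly increases the weights within that unit.

There are two sources of loss. An advisor who has not failed the true level causes an excess loss at most proportional to his weight, and the total weight grows slowly. An advisor who has failed the true level is followed only when every good advisor lies entirely within the top unit. The weights of the good advisors then grow geometrically, so this cannot happen often.

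**Theorem 3.1:** *For every ordered set $C$ and every $\theta$ and $\delta$, there is a $(\delta,K)$-optimal strategy with*
$$K=O\!\left(\frac{n^2}{\delta^3}\ln^3\frac n\delta\right).$$
*The strategy accesses consequences only by comparing them. The number of comparisons and arithmetic operations per stage is polynomial in $n$ and $1/\delta$.*

All implied constants in this paper are absolute. We present the ranking procedure in a general form, since the later sections use it too.

### The ranking procedure

Fix a horizon $K$ and parameters $\varepsilon,\beta\in(0,1]$ and $\lambda\ge1$. Put
$$\gamma=\frac\varepsilon n,\qquad B=\frac{2\lambda}\gamma,\qquad\eta=\frac{\varepsilon\gamma}{3\lambda}.$$

Let $R$ be a totally preordered set of requirements, in which lower requirements have priority. Requirement $\rho$ has budget $\theta_\rho$. Its loss $\ell^\rho_{i,t}$ may depend on the advisor $i$ and the stage $t$. This freedom is used only in Section 6.

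Advisors enter at the beginning of stages and never leave. Each has initial weight at least $\beta$. Those present at stage 1 have total weight at least 1, and all initial weights together sum to at most 2. At stage $t$, advisor $i$ has weight $w_{i,t}$ and recommends $x_{i,t}\in\Delta(A)$. Entries, recommendations and losses are *predictable*, that is, determined by what happened before the stage.

The *record* of an advisor is the set of all $\rho$ such that he has so far failed no $\rho'\le\rho$, where failure is defined in step 3 below. Records are initial segments of $R$, so they are nested. Stage $t$ proceeds as follows.

1. List the advisors from the largest record to the smallest, breaking ties by a fixed rule. Go down the list and collect weight until exactly one unit has been taken. Let $\alpha_{i,t}\in[0,1]$ be the fraction taken from $i$, so that $\sum_i\alpha_{i,t}w_{i,t}=1$. Before $i$ enters, put $\alpha_{i,t}=0$.

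2. Draw an advisor $i_t$ with probabilities $\alpha_{i,t}w_{i,t}$, and draw $a_t$ from his recommendation. The distribution of $a_t$ is $p_t=\sum_i\alpha_{i,t}w_{i,t}x_{i,t}$.

3. For each $i$ and $\rho$ form the estimate
$$z^\rho_{i,t}=\frac{x_{i,t}(a_t)\,\ell^\rho_{i,t}(c_t)}{p_t(a_t)+\gamma}.$$
Advisor $i$ *fails* $\rho$, permanently, if some interval $I$ of stages ending at $t$ satisfies
$$\sum_{\tau\in I}\alpha_{i,\tau}\big(z^\rho_{i,\tau}-\theta_\rho-\varepsilon\big)>B. \tag{2}$$

4. Put $w_{i,t+1}=(1+\eta\alpha_{i,t})w_{i,t}$.

The estimates are those of implicit exploration (Kocák, Neu, Valko, & Munos, 2014). The next lemma is a version of an inequality of Neu (2015).

**Lemma 3.2:** *Let $\alpha_t\in[0,1]$ and $\ell_t:C\to[0,1]$ be predictable. Fix $x\in\Delta(A)$ and a stage $r$. With probability at least $1-e^{-\lambda}$, every interval $I$ starting at $r$ satisfies*
$$\sum_{t\in I}\ln\Big(1+\frac{\gamma\alpha_tx(a_t)\ell_t(c_t)}{p_t(a_t)}\Big)\le\gamma\sum_{t\in I}\alpha_t\,\ell_t\cdot u(x,s_t)+\lambda, \tag{3}$$
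*and hence*
$$\sum_{t\in I}\alpha_t\frac{x(a_t)\ell_t(c_t)}{p_t(a_t)+\gamma}\le\sum_{t\in I}\alpha_t\,\ell_t\cdot u(x,s_t)+\frac\lambda\gamma. \tag{4}$$

**Proof:** Condition on the past and on $s_t$. The argument of the logarithm has expectation at most $1+\gamma\alpha_t\ell_t\cdot u(x,s_t)\le\exp(\gamma\alpha_t\ell_t\cdot u(x,s_t))$. Thus (3) follows from the maximal inequality for nonnegative supermartingales. For (4), note that for $y\in[0,1]$ and $p>0$,
$$\frac{\gamma y}{p+\gamma}\le\frac{\gamma y}{p+\gamma y}\le\ln\Big(1+\frac{\gamma y}p\Big).\qquad\square$$

Now fix an initial segment $R^*$ of $R$, unknown to the agent. An advisor is *sound* at stage $t$ if he is present and has not failed a member of $R^*$ before $t$. Fix $\rho\in R^*$ and define the actual and the estimated loss by
$$Y_t=\ell^\rho_{i_t,t}(c_t),\qquad Z_t=\sum_i\alpha_{i,t}w_{i,t}z^\rho_{i,t}.$$
Both lie in $[0,1]$.

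**Proposition 3.3:** *With probability at least $1-e^{-\lambda}$,*
$$\sum_{t\le T}(Y_t-Z_t)\le2\varepsilon T+\frac\lambda{2\varepsilon}\quad\text{for all }T\le K. \tag{5}$$
*Consider a play in which (5) holds and in which there are at most $J$ advisors such that, at each stage, one of them is sound. In this play,*
$$\sum_{t\le T}Y_t\le(\theta_\rho+4\varepsilon)T+\Gamma\quad\text{for all }T\le K,\qquad\text{where }\Gamma=\frac{8Jn\lambda\ln(e/\beta)}{\varepsilon^2}. \tag{6}$$

**Proof:** Given the past and $s_t$, the expectation of $Y_t-Z_t$ is
$$\sum_a\sum_i\alpha_{i,t}w_{i,t}x_{i,t}(a)\,\big(\ell^\rho_{i,t}\cdot u(a,s_t)\big)\frac\gamma{p_t(a)+\gamma}\le n\gamma=\varepsilon.$$
By Hoeffding's lemma, $\exp\big(2\varepsilon\sum_{t\le T}(Y_t-Z_t)-4\varepsilon^2T\big)$ is a supermartingale. This gives (5).

The rest of the argument is deterministic. Put $g_{i,t}=\alpha_{i,t}(z^\rho_{i,t}-\theta_\rho-\varepsilon)$, so that
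$$Z_t-\theta_\rho-\varepsilon=\sum_iw_{i,t}g_{i,t}.$$
We sum over $t\le T$, treating sound and unsound advisors separately.

The stages up to $T$ at which $i$ is sound, if any, form an interval $[b,b']$, where $b$ is his entry stage. Inequality (2) holds for no interval ending before $b'$, and $g_{i,b'}\le1/\gamma$. Hence, for every $r\in[b,b']$,
$$\sum_{t=r}^{b'}g_{i,t}\le B+\frac1\gamma\le\frac\varepsilon\eta.$$
Weights never decrease. Summing by parts, with $w_{i,b-1}=0$, we get
$$\sum_{t=b}^{b'}w_{i,t}g_{i,t}=\sum_{r=b}^{b'}(w_{i,r}-w_{i,r-1})\sum_{t=r}^{b'}g_{i,t}\le\frac\varepsilon\eta\,w_{i,T}.$$
Step 4 adds exactly $\eta$ to the total weight, so $\sum_iw_{i,T}\le2+\eta T$. Sound advisors therefore contribute at most $2\varepsilon/\eta+\varepsilon T$.

Call a stage *exceptional* if some unsound advisor has $\alpha_{i,t}>0$. Unsound advisors contribute at most $Z_t\le1$ at an exceptional stage and nothing at other stages. A sound record contains $R^*$, whereas an unsound record is a proper subset of $R^*$. So all sound advisors precede all unsound ones in the list. At an exceptional stage, every sound advisor therefore has weight less than 1 and has $\alpha_{i,t}=1$. His weight, initially at least $\beta$, is multiplied by $1+\eta$. Consequently, an advisor is sound at no more than $1+2\ln(1/\beta)/\eta$ exceptional stages. The number of exceptional stages is at most $J$ times this quantity.

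Together with (5), these bounds give
$$\sum_{t\le T}Y_t\le(\theta_\rho+4\varepsilon)T+\frac\lambda{2\varepsilon}+\frac{6n\lambda}\varepsilon+J\Big(1+\frac{6n\lambda\ln(1/\beta)}{\varepsilon^2}\Big),$$
which implies (6). □

### Generating the advisors

It remains to supply a polynomial pool in which a short succession of advisors stays sound. We use the cutting-plane method of Vaidya (1996) in its feasibility form, applied in the affine hull of $\Delta(A)$:

> For $0<\sigma\le1/2$ there is a deterministic search that repeatedly proposes a point of $\Delta(A)$ and receives a closed halfspace excluding that point. It makes at most $J_0=O(n\ln(n/\sigma))$ proposals before giving up. It does not give up as long as the halfspaces received contain a common set of the form $(1-\sigma)x+\sigma\Delta(A)$ with $x\in\Delta(A)$. Each proposal takes a number of arithmetic operations polynomial in $n$ and $\ln(1/\sigma)$.

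**Proof of Theorem 3.1:** Let
$$\varepsilon=\delta/20,\qquad\sigma=\varepsilon\gamma,\qquad\beta=K^{-2},\qquad\lambda=\ln(48K^3/\delta^2).$$
Adjoin a top element $\infty$ to $C$. The requirements are $(\ell^v,\theta)$, ordered by $v$. Since $\ell^v$ increases with $v$, an advisor who fails a level fails all higher levels.

Each level $v$ runs its own copy of the search. All copies begin with the same proposal, which enters as an advisor of weight 1. An advisor always recommends the point with which he entered. Suppose that the current advisor $i$ of level $v$ fails $v$, and let $I$ be the longest interval witnessing (2). The search of $v$ then receives the halfspace
$$\Big\{x:\ \sum_{t\in I}\alpha_{i,t}\Big(\frac{x(a_t)\ell^v(c_t)}{p_t(a_t)+\gamma}-\theta-\varepsilon\Big)\le B\Big\}, \tag{7}$$
which excludes the recommendation of $i$. Its next proposal, if there is one, enters at the next stage with weight $\beta$ and becomes the current advisor of $v$.

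Call two levels *equivalent* at stage $t$ if their losses agree on $c_1,\dots,c_{t-1}$. There are at most $t$ classes, represented by $c_1,\dots,c_{t-1},\infty$. Equivalent levels have run identical searches, and we let them share their advisors. Thus at most $t$ advisors enter at stage $t$, and at most $K^2$ enter altogether. The conditions on the initial weights hold. Records are unions of classes, so the entire procedure can be carried out on the representatives, using comparisons and polynomially many operations.

Let $R^*=\{v:v\le v_\theta\}$, and let $x^*$ witness that $v_\theta$ is safe. Number the advisors in order of entry. Apply Lemma 3.2 with $x^*$ and $\ell^{v_\theta}$ to each sequence $(\alpha_{i,t})_t$ and each starting stage. With probability at least $1-(K^3+1)e^{-\lambda}\ge1-\delta^2/24$, all these instances of (4) hold, and so does (5) for $v_\theta$.

Consider such a play. A point $x\in(1-\sigma)x^*+\sigma\Delta(A)$ satisfies $x(a)\le x^*(a)+\sigma$ for all $a$. Its estimated loss therefore exceeds that of $x^*$ by at most $\sigma/\gamma=\varepsilon$. By (4), the sum in (7) for $v=v_\theta$ is at most $\lambda/\gamma\le B$ at every such $x$. Hence the search of $v_\theta$ never gives up. Its current advisor is always sound, and it uses at most $J_0$ advisors.

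So (6) holds with $J=J_0$ and
$$\Gamma=O\big(n^2\delta^{-2}\ln(n/\delta)\ln(K/\delta)\ln K\big).$$
A value of $K$ of the stated order makes $\Gamma\le\varepsilon K$. Then $4\varepsilon T+\Gamma\le\delta K/4$ for all $T\le K$, and Lemma 2.1 gives (1). □

When the scale is finite, a factor of $n$ can be replaced by a logarithm of its size.

**Theorem 3.4:** *If $|C|=N\ge2$, there is a $(\delta,K)$-optimal strategy with*
$$K=O\!\left(\frac n{\delta^3}\ln N\,\ln\frac{nN}\delta\right).$$

**Proof:** Take $\varepsilon=\delta/20$, $\lambda=\ln(48nK/\delta^2)$, and one advisor of weight $\beta=1/N$ for each level. The advisor of $v$ uses multiplicative weights with the fixed-share step of Herbster and Warmuth (1998). His first recommendation $x_1$ is uniform. Let
$$e_t(a_t)=\frac{\alpha_{v,t}\ell^v(c_t)}{p_t(a_t)+\gamma},$$
let $e_t(a)=0$ for $a\ne a_t$, and put
$$x_{t+1}(a)=\Big(1-\frac1K\Big)\frac{x_t(a)(1-\gamma e_t(a))}{1-\gamma\,x_t\cdot e_t}+\frac1{nK}.$$
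Note that $\gamma e_t(a)<1$ and $x_t\cdot e_t=\alpha_{v,t}z^v_{v,t}$.

Take $v=v_\theta$, with witness $x^*$. The quantity $\Phi_t=\sum_ax^*(a)\ln x_t(a)$ lies in $[-\ln(nK),0]$, and
$$\Phi_{t+1}-\Phi_t\ge-\frac2K+\gamma\,x_t\cdot e_t+x^*(a_t)\ln(1-\gamma e_t(a_t)).$$
For $y,\xi\in[0,1]$ and $p>0$,
$$-\xi\ln\Big(1-\frac{\gamma y}{p+\gamma}\Big)\le\xi\ln\Big(1+\frac{\gamma y}p\Big)\le\ln\Big(1+\frac{\gamma\xi y}p\Big).$$
With probability at least $1-\delta^2/24$, inequality (3) holds for $x^*$, $\ell^v$ and $\alpha_{v,t}$ on all intervals, and (5) holds as well. Summing over any interval $I$ then gives
$$\gamma\sum_{t\in I}\alpha_{v,t}(z^v_{v,t}-\theta)\le\ln(nK)+2+\lambda\le2\lambda.$$
So the advisor of $v_\theta$ is always sound, and (6) holds with $J=1$. Choose $K$ so that $\Gamma\le\varepsilon K$, and apply Lemma 2.1. □

## 4. The Cost of an Unknown Level

An agent who is told $v_\theta$ needs only $\tilde O(n/\delta^2)$ stages, since he can apply the algorithm of Auer et al. (2002) to the loss $\ell^{v_\theta}$. We now show that the additional factor $1/\delta$ in Section 3 is unavoidable.

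In each of about $1/\delta$ phases, Nature offers two kinds of action. One yields an excellent consequence slightly too rarely. The other yields a lesser consequence often enough. The agent must frequently settle for the second kind. Yet before doing so he must check, anew in each phase, that no hidden group of the first kind is adequate.

**Theorem 4.1:** *Let $\theta=1/2$, $\delta\le10^{-3}$, $|C|\ge1/\delta$ and $n\ge20\ln(1/\delta)$. Every $(\delta,K)$-optimal strategy has*
$$K=\Omega\!\left(\frac n{\delta^3\ln(1/\delta)}\right).$$
*This holds even if (1) is required only for deterministic problems and for strategies of Nature that ignore the agent's actions.*

**Proof:** Put
$$\kappa=4\delta,\qquad M=\Big\lfloor\frac1{112\kappa}\Big\rfloor,\qquad k=2\lceil4\ln(1/\delta)\rceil,\qquad m=\Big\lfloor\frac n{2k}\Big\rfloor\ge1.$$
Choose consequences $v^1>v^2>\dots>v^{M+1}>\bot$.

A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le\delta$ of $\{0,1\}^k$. We can therefore greedily choose words $b_1,\dots,b_{M+1}$ at pairwise distance at least $k/4$. Label $2km$ of the actions by triples $(g,l,b)$ with $g\le m$, $l\le k$ and $b\in\{0,1\}$, and let
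$$A_{g,j}=\{(g,l,b_j(l)):l\le k\},\qquad A_j=\bigcup_gA_{g,j}.$$
For $i\ne j$, at least a quarter of $A_{g,i}$ lies outside $A_j$.

We first allow random consequences. The states are $1,\dots,M$. In the *reference problem*, state $j$ acts as follows:

- an action in $A_j$ yields $v^1$ with probability $\frac12-\kappa$;
- an action outside $A_j$ yields $v^{j+1}$ with probability $\frac12+3\kappa$.

Here and below, the remaining probability goes to $\bot$. For $i\le M$ and $g\le m$, *problem $(i,g)$* is obtained by two changes:

- in state $i$, the actions in $A_{g,i}$ yield $v^1$ with probability $\frac12$;
- in states $j>i$, all actions yield $v^1$ with probability $\frac12$.

In problem $(i,g)$ the level $v^i$ is safe. Indeed, the uniform distribution on $A_{g,i}$ reaches it with probability $\frac12$ in states $j\ge i$. In states $j<i$ it does so with probability at least $\frac12+\frac14\cdot3\kappa-\frac34\kappa=\frac12$. The same calculation with $A_{1,M+1}$ shows that $v^{M+1}$ is safe in the reference problem.

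Let $L=\lceil K/M\rceil$ and $T=ML$. Nature plays $M$ phases of length $L$, using state $j$ in phase $j$. By (1), the expected number of stages below any safe level is at most $T/2+\kappa T/2$.

Let $f_j$ be the expected fraction of phase $j$ in which the agent plays outside $A_j$ in the reference problem. Then
$$\sum_jL(\kappa-4\kappa f_j)\le\kappa T/2,$$
so $f_i\ge1/8$ for some $i$. Choose $g$ such that, in the reference problem, the expected number of plays of $A_{g,i}$ in phase $i$ is at most $L/m$.

Let $f'$ be the analogue of $f_i$ in problem $(i,g)$. In that problem, every play falls below $v^i$ with probability at least $\frac12-3\kappa$. Plays outside $A_i$ in phase $i$ fall below it surely. Hence
$$f'L/2-3\kappa T\le\kappa T/2,$$
which gives $f'\le7\kappa M\le1/16$.

The two distributions of the agent's history through phase $i$ are therefore at total variation distance at least $1/16$. By Pinsker's inequality, their relative entropy is at least $1/128$. Up to the end of phase $i$, the two problems differ only in the plays of $A_{g,i}$ during that phase. By the chain rule, the relative entropy of the reference distribution with respect to the other is at most
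$$\frac Lm\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\kappa)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{4\kappa^2L}m.$$
Thus $L\ge m/(512\kappa^2)\ge2$, and $K>M(L-1)=\Omega(m/\delta^3)$.

Finally, we make each problem deterministic. For a given state, place consecutive half-open arcs around a circle of length 1, one per action, of length equal to that action's probability of avoiding $\bot$. Begin with the $k$ actions of the safe mixed action. Each point of the circle defines a deterministic state, in which an action avoids $\bot$ exactly when its arc covers the point. Only finitely many distinct states arise.

The first $k$ arcs each have length less than 1, and their total length is at least the integer $k/2$. So at least $k/2$ of them cover each point, and the same level remains safe. If Nature draws a fresh uniform point at every stage, the agent's observations have the same distribution as before. □

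Theorems 3.4 and 4.1 match up to logarithms whenever the hypotheses of the latter hold and $|C|$ is polynomial in $n/\delta$. Taking $n$ of order $\ln(1/\delta)$ also shows that Theorem 3.1 cannot be improved to $\mathrm{poly}(n)\,\delta^{-b}$ for any $b<3$.

## 5. General Preferences

Quantiles are only one way to compare lotteries. Let $C$ be a set of $d$ consequences, and let $\succeq$ be any complete and transitive relation on $\Delta(C)$, known to the agent. Let $U(P)$ be the closure of $\{Q:Q\succeq P\}$. We call $\succeq$ *convex* if every $U(P)$ is convex. This includes expected utility, quantiles, maxmin over a set of utilities, and lexicographic expected utility. We assume neither continuity nor a numerical representation.

A lottery $P$ is *safe* if some $x$ satisfies $u(x,s)\succeq P$ for all $s$. A strategy is *$(\delta,K)$-optimal for $\succeq$* if the following holds with probability at least $1-\delta$, in every decision problem and against every strategy of Nature: for all $T\ge K$ and all safe $P$, the empirical distribution of $c_1,\dots,c_T$ is within total variation distance $\delta$ of $U(P)$.

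**Theorem 5.1:** *The relation $\succeq$ admits a $(\delta,K)$-optimal strategy for every $\delta$, with some $K=K(\delta)$, if and only if it is convex. In that case one can take*
$$K=O\!\left(\frac{n^2}{\delta^3}\Big(d+\ln\frac n\delta\Big)\ln\frac n\delta\right),$$
*independently of the relation.*

**Proof:** Suppose that $U(P)$ is not convex. Then some mixture $Q$ of two lotteries $Q_1,Q_2\succeq P$ lies outside $U(P)$. Take two states in which every action yields $Q_1$ and $Q_2$, respectively. The lottery $P$ is safe. By drawing states independently, Nature makes the empirical distribution converge to $Q$. So no strategy is $(\delta,K)$-optimal for small $\delta$.

Now suppose that $\succeq$ is convex. For each lottery $P$ and each $\ell\in[0,1]^C$, introduce a requirement with loss $\ell$ and budget
$$\theta_{P,\ell}=\max_{Q\in U(P)}\ell\cdot Q.$$
Preorder the requirements by $P$. Those with $P$ safe form an initial segment $R^*$. For safe $P$, the sets $\{x:u(x,s)\in U(P)\text{ for all }s\}$ are nonempty, compact and nested. Hence they have a common point $x^*$.

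Let $\varepsilon=\delta/20$ and $\lambda=\ln(48\cdot2^dK/\delta^2)$. The advisors are all mixed actions whose coordinates are multiples of $1/\lceil n/\varepsilon\rceil$. They have equal weights summing to 1, so we may take $\beta=(\varepsilon/3n)^n$. One of them, $x^\circ$, is within total variation distance $\varepsilon$ of $x^*$. It satisfies $\ell\cdot u(x^\circ,s)\le\theta_{P,\ell}+\varepsilon$ for all $s$ and all requirements in $R^*$.

With probability at least $1-\delta^2/24$, inequality (4) for this advisor on all intervals, and inequality (5), hold for all $2^d$ losses in $\{0,1\}^C$. Both inequalities are affine in $\ell$, so they then hold for every $\ell\in[0,1]^C$. Thus $x^\circ$ is always sound, and (6) holds with $J=1$ simultaneously for all of $R^*$.

A value of $K$ of the stated order gives $\Gamma\le\varepsilon K$. By Lemma 2.1, with probability at least $1-\delta$ the empirical distribution $E_T$ satisfies
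$$\ell\cdot E_T-\theta_{P,\ell}\le\delta$$
for all $T\ge K$, all safe $P$ and all $\ell$. Since $U(P)$ is convex and compact, the minimax theorem shows that the maximum of the left side over $\ell$ is the total variation distance from $E_T$ to $U(P)$. □

## 6. Stochastic Games

We return to an ordered set $C$ and let each stage be an episode of $h$ steps. There are $m$ positions, divided into known layers $L_1=\{y_1\},L_2,\dots,L_h$. Put $L_{h+1}=C$. At $y\in L_k$, the agent and Nature simultaneously choose $a$ and $s$. An element of $L_{k+1}$ is then drawn from an unknown lottery $u_y(a,s)$. The agent observes the positions and the final consequence, but not Nature's choices.

For a level $v$, define $V^v=\ell^v$ on $C$ and
$$V^v(y)=\min_x\max_s V^v\cdot u_y(x,s).$$
Then $V^v(y_1)$ is the least probability of ending below $v$ that an informed agent can guarantee. Let $v_\theta$ be the largest $v$ with $V^v(y_1)\le\theta$, and define optimality by (1).

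**Theorem 6.1:** *There is a $(\delta,K)$-optimal strategy with*
$$K=O\!\left(\frac{m^2n^2h^4}{\delta^5}\ln^3\frac{mn}\delta\right).$$
*It accesses consequences only by comparing them, and its work per episode is polynomial in $m$, $n$ and $1/\delta$.*

**Proof:** Let $\varepsilon=1/\lceil28h/\delta\rceil$ and $G=\{0,\varepsilon,2\varepsilon,\dots,1\}$. Put
$$\sigma=\varepsilon\gamma,\qquad\beta=K^{-2},\qquad\lambda=\ln\frac{144mK^3}{\varepsilon\delta^2},\qquad J=\Big(\frac m\varepsilon+1\Big)J_0,$$
and let $\Gamma$ be as in (6).

A *node* is a pair $(y,q)$, where $y$ is a position and $q\in G$ is a failure budget. Each node runs its own ranking procedure on the episodes that visit it. For $y\in L_k$, the consequences of this procedure are the elements of $L_{k+1}$. Its requirements are indexed by the levels, and all have budget $q$.

If $k<h$, an advisor is a pair $(x,f)$ with $f:L_{k+1}\to G$. If he is followed and position $y'$ is reached, the *successor* is the node $(y',f(y'))$. If $k=h$, there is no $f$, and the successor is the final consequence. Every episode starts at $(y_1,q_1)$, where $q_1$ is the least element of $G$ that is at least $\min\{1,\theta+h\varepsilon\}$.

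For each level $v$ we assign *prices*. The price of a consequence $c$ is $\ell^v(c)$. The price of a node $(y,q)$ is $q$ until it *defaults* on $v$, and is 1 from the next episode on. It defaults when, for some $j$, the prices of its successors in its first $j$ visits sum to more than $(q+4\varepsilon)j+\Gamma$. Each price in this sum is taken at the time of the visit.

The loss of advisor $(x,f)$ for level $v$ maps $y'$ to the current price of $(y',f(y'))$. In the last layer the loss is $\ell^v$. Thus $Y_t$ in Proposition 3.3 is the price of the successor. By backward induction on the layers, prices are nondecreasing in $v$. They depend on $v$ only through its equivalence class with respect to the final consequences observed so far.

Let $f^v(y')$ be the least $q$ such that $(y',q)$ has not defaulted on $v$. It exists because a node with budget 1 never defaults. The function $f^v$ only increases with time, so it changes at most $m/\varepsilon$ times.

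At each node, level $v$ runs the search from the proof of Theorem 3.1, with advisors $(x,f^v)$. The halfspaces (7) use the node's budget and the current advisor's loss. The search starts afresh, with a new advisor, whenever $f^v$ has changed since the previous visit. All these advisors have initial weight $\beta$, and one arbitrary advisor of weight 1 enters at the first visit. Equivalent levels share advisors, so each node has at most $K^2+1$ of them. The work is therefore polynomial.

Now fix $v=v_\theta$. Define $W=\ell^v$ on $C$. Let $W(y)$ be $\min_x\max_sW\cdot u_y(x,s)$ rounded up to $G$, and let $x_y$ attain the minimum. Each rounding adds at most $\varepsilon$, so $W(y_1)\le q_1$.

At every node $(y,q)$, apply (4) with $x_y$ to each advisor's fractions $\alpha$ and losses for $v$, from each starting visit. Apply (5) at every node as well. These supermartingale bounds remain valid along the random sequence of visits. There are at most $6mK^3/\varepsilon$ events, so all hold with probability at least $1-\delta^2/24$. Consider such a play.

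We claim that no node $(y,q)$ with $q\ge W(y)$ defaults on $v$. We use backward induction on the layer of $y$. In the last layer, the loss of the current advisor of $v$ is $W$. In an earlier layer it is $f^v$, which is at most $W$ by the induction hypothesis. In both cases its expectation under $u_y(x_y,s)$ is at most $W(y)\le q$, for every $s$. As in Theorem 3.1, all halfspaces for $v$ contain $(1-\sigma)x_y+\sigma\Delta(A)$, so no search of $v$ gives up. At every visit, one of at most $J$ advisors is therefore sound. By (6), the node does not default. This proves the claim.

In particular, the initial node always has price $q_1$. In episode $t$, the quantity $\ell^v(c_t)-q_1$ is a telescoping sum over the $h$ nodes visited. Each term is the price of the successor minus the price of the node.

Consider any node during the first $T\le K$ episodes, and let $j$ count its visits up to and including a default, if one occurs. These visits contribute at most $4\varepsilon j+\Gamma+1$. Later visits contribute at most 0, since the node then has price 1. There are at most $2m/\varepsilon$ nodes, and $q_1\le\theta+(h+1)\varepsilon$. Hence
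$$\sum_{t\le T}(\ell^v(c_t)-\theta)\le6h\varepsilon T+\frac{2m}\varepsilon(\Gamma+1).$$
This is at most $7h\varepsilon K\le\delta K/4$ once $K\ge2m(\Gamma+1)/(h\varepsilon^2)$. A value of $K$ of the stated order satisfies this inequality, and Lemma 2.1 completes the proof. □

## 7. Discussion

The numerical theory also lets the agent do as well as the best action in hindsight. That stronger goal is unattainable for quantiles, which is why we took the safety level as our standard. To see this, let $\theta=1/2$ and take three consequences, low, middle and high. For $T/2$ stages, one action yields middle, and the other yields high or low with equal probabilities. For the remaining $T/2$ stages, either both actions yield low, or both yield high or low with equal probabilities. In the first case the first action has level middle, and matching it requires playing it throughout the first half. In the second case the second action has level high, in expected frequencies, and matching it requires the opposite. In one of the two cases the agent incurs at least $T/8$ excess failures in expectation. Mannor, Perchet, and Stoltz (2014) use similar arguments for vector payoffs.

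Theorem 3.1 also applies to the competitive ratio studied by Monderer and Tennenholtz (1997), provided that the agent learns after each stage the best payoff that had been available. He can then take the realized ratio as the consequence. He attains the best ratio that can be guaranteed with probability $1-\theta$, in time independent of the number of states.

Median criteria in known games go back to Walsh (1969). Learning under quantile and other non-linear criteria has been studied for bandits with fixed reward distributions (Szörényi, Busa-Fekete, Weng, & Hüllermeier, 2015; Cassel, Mannor, & Zeevi, 2018). There the distribution of each action can be estimated, whereas our Nature may change it at will.

The closest adversarial work is that of Mannor et al. (2014) on approachability (Blackwell, 1956) in unknown games. They approach norm expansions of a given set, with targets that adapt to Nature's play, and they mention more general nested families in a remark. Our target is the safety level, but the nested family is arbitrary. In Theorem 3.1 the bound is also independent of the dimension of the space of lotteries.

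For stochastic games with numerical rewards, Brafman and Tennenholtz (2002) gave a polynomial algorithm when the opponent is observed. The unobserved case was treated by Tian, Wang, Yu, and Sra (2021), Appel and Kosoy (2025), and Liu, Luo, Ratliff, and Zhang (2026). These results apply to an ordinal goal once its level is given. To our knowledge, the bounds above are the first polynomial ones that attain an unknown probabilistic safety level on an arbitrary ordered scale.

Several ingredients have earlier sources, in addition to those credited in the proofs. Ranking by the worst performance so far is the rule of Proposition 5.1 of Monderer and Tennenholtz. Test (2) is a cumulative sum test (Page, 1954). Giving weight to competing hypotheses and following the most ambitious one resembles the decision auctions of Oesterheld, Demski, and Conitzer (2023). Passing a failure budget from position to position is familiar from planning with quantiles (Li, Zhong, & Brandeau, 2022).

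Some gaps remain. On infinite scales, we have not determined whether the coefficient of $\delta^{-3}$ is of order $n$, of order $n^2$, or in between. We do not claim that the polynomials in Theorems 5.1 and 6.1 are optimal. Finally, Theorem 5.1 bounds only the number of stages, since its strategy uses exponentially many advisors.

## References

Appel, A., & Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 48–77.

Baños, A. (1968). On pseudo-games. *Annals of Mathematical Statistics*, 39, 1932–1945.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1–8.

Brafman, R. I., & Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3, 213–231.

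Cassel, A., Mannor, S., & Zeevi, A. (2018). A general approach to multi-armed bandits under risk criteria. In *Proceedings of COLT*.

Herbster, M., & Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32, 151–178.

Kocák, T., Neu, G., Valko, M., & Munos, R. (2014). Efficient learning by implicit exploration in bandit problems with side observations. In *Proceedings of NIPS*.

Li, X., Zhong, H., & Brandeau, M. L. (2022). Quantile Markov decision processes. *Operations Research*, 70.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Liu, J., Luo, H., Ratliff, L. J., & Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

Mannor, S., Perchet, V., & Stoltz, G. (2014). Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043.

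Manski, C. F. (1988). Ordinal utility models of decision making under uncertainty. *Theory and Decision*, 25, 79–104.

Megiddo, N. (1980). On repeated games with incomplete information played by non-Bayesian players. *International Journal of Game Theory*, 9, 157–167.

Monderer, D., & Tennenholtz, M. (1997). Dynamic non-Bayesian decision making. *Journal of Artificial Intelligence Research*, 7, 231–248.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Proceedings of NIPS*.

Oesterheld, C., Demski, A., & Conitzer, V. (2023). A theory of bounded inductive rationality. In *Proceedings of TARK*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41, 100–115.

Rostek, M. (2010). Quantile maximization in decision theory. *Review of Economic Studies*, 77, 339–371.

Szörényi, B., Busa-Fekete, R., Weng, P., & Hüllermeier, E. (2015). Qualitative multi-armed bandits: A quantile-based approach. In *Proceedings of ICML*.

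Tian, Y., Wang, Y., Yu, T., & Sra, S. (2021). Online learning in unknown Markov games. In *Proceedings of ICML*.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 291–341.

Walsh, J. E. (1969). Discrete two-person game theory with median payoff criterion. *Opsearch*, 6.
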